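# The Cost of Compositeness for One-dimensional Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare composite and non-composite adaptive algorithms for minimizing Brownian motion on the unit interval. Mean error $\varepsilon$ requires $(1+o(1))\ln^2(1/\varepsilon)$ observations on average if the sampling rule may depend on $\varepsilon$. If one rule must serve every $\varepsilon$, the best upper limiting constant is exactly $\kappa=1.44269504081\ldots$, which is below $1/\ln 2$ by about $7\cdot10^{-11}$. With a prescribed number $n$ of observations, every composite algorithm has mean error at least $\exp(0.012\sqrt n)$ times the optimal one for infinitely many $n$.

**Key words:** Adaptive algorithms, Brownian motion, Composite algorithms, Lower bounds

## 1. Introduction

This paper concerns what is lost when a global optimization algorithm is not told how long it will run. The objective function is a Brownian path on $[0,1]$, and the error is the smallest observed value minus the true minimum. An algorithm is composite [13] if a single sequence of observations serves every budget and every accuracy. A non-composite algorithm may be redesigned for each.

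For passive algorithms little is lost. The optimal mean error is of order $n^{-1/2}$ [12], and Al-Mharmah and Calvin [1] gave a composite sequence whose normalized mean error has upper limit about $0.5705$, against $0.5457$ for the best non-composite grids [2]. We ask how far this favorable comparison extends when each site may depend on the values already seen.

Adaptive algorithms are much faster. Calvin, Hefter and Herzwurm [4] obtained every polynomial rate for the mean error. Grill, Valko and Munos [7] reached error $\varepsilon$ with probability $1-\varepsilon$ using $O(\ln^2(1/\varepsilon))$ observations on average, by a rule that depends on $\varepsilon$. Calvin [3] proved a lower bound of the form $\exp(-cn/\ln n)$. These results do not separate composite from non-composite algorithms.

Our main result (Theorem 4.4) separates them in two ways. If cost is the expected number of observations needed for mean error $\varepsilon$, the optimal non-composite cost is asymptotic to $\ln^2(1/\varepsilon)$. Compositeness multiplies the best upper limit by exactly

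$$\kappa=\sum_{j\in\mathbb Z}\frac{2^{j+1/2}}{(1+2^{j+1/2})^2}=1.44269504081\ldots \tag{1}$$

The theorem of de Bruijn and Erdős [5] on the largest gap of a sequence suggests the answer $1/\ln2=1.44269504088\ldots$, which is slightly too large.

If the number of observations is prescribed, as in [1], the ratio of the errors is unbounded. A non-composite algorithm attains mean error $\exp(-0.707\sqrt n)$ for all large $n$, while every composite algorithm has mean error above $\exp(-0.695\sqrt n)$ infinitely often. We do not determine the optimal exponents for this second criterion. All our lower bounds allow randomization.

Section 2 fixes the notation. Section 3 describes the path near its minimum and proves an inequality for nested partitions. Section 4 contains the algorithms and the lower bounds. The analysis of the non-composite algorithm is in an appendix.

## 2. Notation and terminology

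Let $X$ be standard Brownian motion on $[0,1]$, with minimum $M$ attained at $T$, and put $R=X-M$. An *algorithm* $A$ chooses distinct sites $t_0=0,t_1=1,t_2,\ldots$, each a measurable function of the earlier values and an independent random seed. (Requiring $t_1=1$ costs one observation and affects none of our results.) Let $\mathcal F_n$ be the information at time $n$, and set

$$M_n=\min_{i\le n}X(t_i),\qquad \Delta_n=M_n-M,\qquad D_n=E(\Delta_n\mid\mathcal F_n).$$

We study

$$n_A(\varepsilon)=\inf\{EN: N\text{ a stopping time},\ E\Delta_N\le\varepsilon\},\qquad e_n=\inf_AE\Delta_n .$$

In the non-composite problem $A$ may depend on $\varepsilon$ or $n$. In the composite problem $A$ is fixed.

The sites cut $[0,1]$ into *gaps*. For a gap of length $g$, let $x,y$ be the heights of its endpoint values above $M_n$. Its *depth* and *confidence* are

$$u=\tfrac12\ln(1/g),\qquad c=2xy/g.$$

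Given $\mathcal F_n$, the path consists of independent Brownian bridges. On a gap it falls below $M_n-z$, for $z\ge0$, with probability

$$\exp\big(-2(x+z)(y+z)/g\big), \tag{2}$$

and it deviates from its chord by more than $z\sqrt g$ with probability at most $2e^{-2z^2}$. From (2),

$$\max_{\rm gaps}\sqrt g\,\exp\Big(-\frac{2(x+\sqrt g)(y+\sqrt g)}g\Big)\le D_n\le\sum_{\rm gaps}e^{-u-c}. \tag{3}$$

Throughout, $L$ is a large parameter, $o(\cdot)$ refers to $L\to\infty$ unless $n$ is the variable, and $C$ denotes constants. We write $\nu(L)=\min\{n:D_n\le e^{-L}\}$, which is nondecreasing in $L$.

## 3. Path decomposition and nested partitions

We first bound the time spent near the minimum. A first moment estimate of this kind appears in [7].

**THEOREM 3.1.** *For measurable $f\ge0$,*

$$E\int_0^1f(R(t))\,dt\le\int_0^\infty4rf(r)\,dr. \tag{4}$$

*For $K\ge1$, let $G_j(K)$ count the closed dyadic intervals of length $2^{-j}$ that contain a point with $R\le K2^{-j/2}$. Then $EG_j(K)\le CK^2$ and $EG_j(K)^2\le CK^5$.*

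*Proof.* The variable $R(t)$ is the larger of two independent variables distributed as $|X(t)|$ and $|X(1-t)|$. Its density is therefore at most $4r/(\pi\sqrt{t(1-t)})$, which gives (4).

Take two of the dyadic intervals, with $i$ intervals before them, $p$ between them and $i'$ after them. Let $z2^{-j/2}$ be $K2^{-j/2}$ plus the oscillations of $X$ on the two intervals. Then $z$ is independent of the other increments, and $Ez^5\le CK^5$. If both intervals are counted, $R\le z2^{-j/2}$ at their four endpoints. By the reflection principle on the three remaining stretches, this has conditional probability at most

$$C\,\frac z{(i+1)^{1/2}}\cdot\frac{z^3}{(p+1)^{3/2}}\cdot\frac z{(i'+1)^{1/2}}.$$

Sum over $i$ with $p$ fixed, and then over $p$. For a single interval, omit the middle factor. ∎

The next result describes typical paths ($a=0$) and a family of rare paths that linger near the minimum ($a=1$). Fix $a\in\{0,1\}$ and $0<\alpha<\beta$ with $\beta\ge1$. Put

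$$B=\beta+1,\qquad \varphi(v)=2\max\big(1,\sqrt{a/v}\big),\qquad \sigma_0=\int_0^B\varphi.$$

Define $v(\sigma)$ on $[0,\sigma_0]$ by $\int_{v(\sigma)}^B\varphi=\sigma$, and continue it beyond $\sigma_0$ with slope $-1/2$.

**THEOREM 3.2.** *There are probability measures $Q_L$ and events $\Omega_L$ with $Q_L(\Omega_L)\to1$, on which the following hold uniformly.*

*(i) $dP/dQ_L\ge\exp(-(a/3+o(1))L)$.*

*(ii) If $R(t)\ge2e^{-BL}$ and $|t'-t|\le R(t)^2/\sqrt L$, then $R(t')=(1+o(1))R(t)$.*

*(iii) The unit interval contains non-overlapping intervals, called blocks, two for each label $v=v(iL^{-3/2})\in[\alpha,\beta]$, $i\in\mathbb N$. For each block there is $r=e^{-(v+o(1))L}$ such that $R=(1+o(1))r$ on the block and its length is $(1+o(1))r^2/\sqrt L$.*

*If $a=0$, then also $P(\Omega_L)\to1$.*

*Proof.* Under $P_0$ let $T$ be uniform and let $R_1,R_2$ be 3-dimensional Bessel processes from $0$, all independent. Set $R(T-t)=R_1(t)$ and $R(T+t)=R_2(t)$. Under Wiener measure $T$ has the arc-sine law and the two sides are conditionally independent meanders [6]. A meander of length $T$ has density $\sqrt{\pi T/2}/R_1(T)$ with respect to the Bessel law [8]. We may therefore realize $P$ by

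$$dP/dP_0=1/\big(2R_1(T)R_2(1-T)\big).$$

From the time $R_i$ first reaches $e^{-BL}$, use the clock $\tau=\int dt/R_i^2$. In this clock $\ln R_i$ is, under $P_0$, a Brownian motion with drift $1/2$ [9]. Let $Q_L$ change both drifts to $1/\varphi(v(\tau/L))$ for $\tau<\sigma_0L$. By the Cameron–Martin formula, $\ln(dQ_L/dP_0)$ is normal under $Q_L$, with variance $O(L)$ and mean

$$L\int_0^B\big(\tfrac12-1/\varphi\big)^2\varphi\,dv=aL/3.$$

With $Q_L$-probability tending to one, two statements hold for $\tau\le(\sigma_0+1)L$. First, $\ln R_i=-Lv(\tau/L)+o(L)$. Second, $\ln R_i$ varies by at most $L^{-1/5}$ on each clock interval of length $2L^{-1/2}$.

Since $dt=R_i^2d\tau$, real time $1$ is passed by clock time $(\sigma_0+o(1))L$. Thus $R\le e^{o(L)}$ on $[0,1]$, which gives (i). The second statement gives (ii). Clock times with $v\ge\alpha/2$ end at a real time that tends to zero in probability, hence before $\min(T,1-T)$. So clock intervals of length $L^{-1/2}$ on the two sides give (iii). If $a=0$, then $Q_L=P_0$, and $P\ll P_0$. ∎

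Compositeness enters through the following weighted relative of the inequality in [5].

**THEOREM 3.3.** *Let $w>0$ be continuous on $(0,\infty)$, with $\int(1+s)w(s)\,ds<\infty$. Suppose $s^2w(s)$ increases up to some $s_0$ and decreases afterwards. Put*

$$W(s)=\int_s^\infty w,\qquad S=\min_{s>0}\sum_{j\in\mathbb Z}2^js\,W(2^js).$$

*Let $\Pi(s)$, $0<s\le\bar s$, be an increasing family of finite subsets of $(0,\ell)$, where $\Pi(s)$ cuts $[0,\ell]$ into pieces of length at most $1/s$. Then*

$$\int_0^\infty|\Pi(s\wedge\bar s)|\,w(s)\,ds\ge\ell\Big(S-2\int_{\bar s}^\infty sw(s)\,ds\Big)-W(0).$$

*Proof.* Extend the family to $s>\bar s$ by repeatedly bisecting pieces longer than $1/s$. This adds at most $2s\ell$ points, so it suffices to show $\int|\Pi|w\ge S\ell-W(0)$.

List the points in order of entry, and let the $i$th split a piece of length $\gamma_i$. That point lies in $\Pi(s)$ for all $s>1/\gamma_i$. Hence

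$$\int|\Pi|w\ge\sum_iF(\gamma_i),\qquad F(\gamma)=W(1/\gamma).$$

Since $F'(\gamma)=s^2w(s)$ at $s=1/\gamma$, the function $F$ is convex below $1/s_0$ and concave above it. Define

$$U_1(\gamma)=\sum_{j\ge0}2^jF(2^{-j}\gamma),\qquad U_2(\gamma)=S\gamma-\sum_{j\ge1}2^{-j}F(2^j\gamma).$$

The differentiated series converge locally uniformly, by comparison with $\int sw$, so both functions are $C^1$. Both satisfy $U_i(\gamma)=F(\gamma)+2U_i(\gamma/2)$. By the definition of $S$ we have $U_1\ge U_2$, with equality at some $\gamma_0\in[1/(2s_0),1/s_0]$. The derivatives also agree there.

Let $U=U_1$ below $\gamma_0$ and $U=U_2$ above. Each part is convex term by term, so $U$ is convex. Since $U\ge U_2$, we have $U(\gamma)\le F(\gamma)+2U(\gamma/2)$ for all $\gamma$. Therefore

$$U(\gamma'+\gamma'')\le F(\gamma'+\gamma'')+U(\gamma')+U(\gamma'').$$

Apply this to each split in turn. As $U(\gamma)/\gamma\to0$ when $\gamma\to0$, we obtain $\sum F(\gamma_i)\ge U(\ell)\ge U_2(\ell)\ge S\ell-W(0)$. ∎

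## 4. Algorithms and error analysis

An informal calculation explains the design. By (3), error $e^{-L}$ calls for confidence about $L-v$ where $R=e^{-v}$. By (4) this costs $2\int_0^L(L-v)\,dv=L^2$ observations. Bisection doubles the confidence, so a rule that does not know $L$ overshoots. If the available confidences at height $e^{-v}$ are $2^jsv$, $j\in\mathbb Z$, the cost becomes $\Psi(s)L^2$, where by Poisson summation

$$\Psi(s)=\sum_{j\in\mathbb Z}\frac{2^js}{(1+2^js)^2}=\frac1{\ln2}\Big(1+2\sum_{k\ge1}b_k\cos(2\pi k\log_2s)\Big).$$

Here $b_k=kq/\sinh kq$ and $q=2\pi^2/\ln2$. Since $b_1>\sum_{k\ge2}k^2b_k$ and $1-\cos k\theta\le k^2(1-\cos\theta)$,

$$\min_s\Psi(s)=\Psi(\sqrt2)=\kappa. \tag{5}$$

*The composite algorithm.* At time $k$, select a gap with the smallest *score* $u+(c-5\ln k)^+$. If $u>1$ and $u^{1/2}\le c\le u^{3/5}$, *tune* it: cut it into $\lceil c^*/c\rceil$ equal parts, where $c^*$ is the number of the form $2^{j+1/2}u$, $j\in\mathbb Z$, in $[u^{3/4},2u^{3/4})$. Otherwise bisect it. Repeat.

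**THEOREM 4.1.** *Stop the composite algorithm after the first step that leaves all scores at least $L$. The number $N$ of observations satisfies $EN\le(\kappa+o(1))L^2$ and $E\Delta_N\le e^{-L}EN$.*

*Proof.* The second claim follows from (3).

*Crude bounds.* A selected gap has $u<L$ and $c<L+5\ln k$, and is cut into at most $3L^{1/4}$ parts. Hence $N\le e^{3L}$.

Call a step *misled* if $\Delta_k>\sqrt{3g\ln k}$, where $g$ is the selected length. Every longer gap has confidence above $5\ln k$, since otherwise its score would be smaller. By (2), the step at time $k$ is misled with probability at most $k^{-4}$. So the number of misled steps is bounded in mean square.

In any other step the selected gap has an endpoint with $R\le6\sqrt{Lg}$. Selected gaps with $2^{-j-1}<g\le2^{-j}$ do not overlap, so there are at most $3G_j(6\sqrt L)$ such steps for each $j\le3L$. Theorem 3.1 gives $(EN^2)^{1/2}=O(L^{5/2})$. Call a gap *deep* if $u>\sqrt L$. The same count shows that the gaps whose parents are not deep number $O(L^{7/4})$ on average.

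*A good event.* A deep gap can exist only when $k\ge2\sqrt L$, because a cut into $m$ parts costs $m-1\ge\ln m$ observations. Thus, outside an event of probability $O(L^{-3/2})$, we have $N\le L^4$ and no deep step is misled.

By Gaussian tail bounds we may also require three things: $|X(1)|\le\ln L$; on every gap $X$ stays within $\sqrt g\ln L$ of the chord; and the increment over every gap is within $\sqrt g\ln L$ of its proportional share of its parent's increment. By induction, as in [4, Lemma 8], each increment is then at most $4\sqrt g\ln L$ in absolute value. The exceptional event contributes $O(L^{7/4})$ to $EN$, by the Cauchy–Schwarz inequality. On the good event, for every $t$ in a selected deep gap,

$$\sqrt c=\sqrt{\tilde c}+O(\ln L),\qquad\text{where }\tilde c=2R(t)^2/g. \tag{6}$$

*The main count.* We have $N=\int_0^1dt/g(t)$, where $g(t)$ is the length of the final gap containing $t$. Consider those $t$ for which this gap has a deep parent, and put $v=-\ln R(t)$. By (6),

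$$1/g(t)\le3L^{1/4}\min\big(L/R(t)^2,\,e^{2L}\big).$$

So the points with $v\notin(2\sqrt L,L)$ contribute $O(L^{7/4})$ on average, by (4) for $R\le1$ and trivially for $R>1$.

For $v\in(2\sqrt L,L)$, follow the successive gaps containing $t$. They satisfy $u=v+\frac12\ln(\tilde c/2)$, and the first deep one has $\tilde c=o(1)$. Bisections double $\tilde c$ until a selected gap has $c\ge u^{1/2}$. By (6) that gap has $c\le3u^{1/2}$, so it is tuned. This gives $\tilde c=(1+o(1))2^{j+1/2}v\ge v^{3/4}/2$ for some $j$. Later selected gaps have $c>u^{3/5}$ and are bisected, and the last of them has $\tilde c\le L-v+o(L)$. Wherever this chain ends, the final gap therefore satisfies

$$\tilde c\le O(L^{3/4})+(1+o(1))\sum_{j\in\mathbb Z}2^{j+1/2}v\,\mathbf 1\{(1+2^{j+1/2})v\le(1+o(1))L\}.$$

Since $1/g(t)=\tilde c/(2R(t)^2)$, (4) bounds the mean contribution by twice the integral of the right side over $0<v<L$. This is at most $(\kappa+o(1))L^2$. ∎

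*The non-composite algorithm.* This algorithm knows $L$, and lowers its target confidence when the path proves expensive. It keeps a counter $\tau$, initially $0$, and a set of *active* gaps, initially $\{[0,1]\}$. Each step selects a longest active gap. The step is *calm* if all new values lie within $L^{0.2}\sqrt g$ of that gap's chord.

- If $\min(x,y)<L^{0.35}\sqrt g$, bisect the gap. Both halves are active.
- Otherwise *test* the gap. Let $\chi(t)$ be the height of the chord above the current minimum, and put
$$d=\int\frac{dt}{\chi(t)^2}=\frac g{xy},\qquad c_0=L-\max(\tau/8,u).$$
Observe the midpoint, and the points that divide this integral into $\lceil(1+L^{-0.1})c_0d/2\rceil$ equal parts. Add $d$ to $\tau$. If the step is calm, retire the pieces. If not, they are active.

Stop when $\tau\ge8L$, when all active gaps have depth at least $L$, or after $\lfloor L^{1.96}\rfloor$ steps. The integral of $\chi^{-2}$ also underlies the analysis in [4].

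**THEOREM 4.2.** *The non-composite algorithm always makes $N\le(2+o(1))L^2$ observations. Moreover $EN\le(1+o(1))L^2$ and $E\Delta_N\le e^{-(1-o(1))L}$.*

The appendix contains the proof. We turn to lower bounds, keeping the notation of Theorem 3.2.

**THEOREM 4.3.** *Suppose that for every $v>0$ the weight $w(v+\cdot)$ satisfies the hypotheses of Theorem 3.3, with constant $S_v$. On $\Omega_L$, uniformly over all algorithms,*

$$L^{-2}\nu(\beta L)\ge\int_\alpha^\beta(\beta-v)\varphi(v)\,dv-o(1), \tag{7}$$

$$L^{-2}\int_\alpha^\infty\nu\big((\lambda\wedge\beta)L\big)w(\lambda)\,d\lambda\ge\int_\alpha^\beta\Big(S_v-2\int_\beta^\infty\lambda w(\lambda)\,d\lambda\Big)\varphi(v)\,dv-o(1). \tag{8}$$

*Proof.* We may assume $\nu(\beta L)<\infty$. Fix $\delta>0$ and a block with label $v\le\beta-2\delta$. We claim that for $v+\delta<\lambda\le\beta$, each gap that meets the block at time $\nu(\lambda L)$ has

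$$g\le\frac{2r^2}{L(\lambda-v-\delta)}. \tag{9}$$

Suppose not, so that in particular $\sqrt g\ge r/L$. Let $z$ be the larger endpoint value of $R$. By (3), the conditional error is at least $(r/L)\exp(-2(z/\sqrt g+1)^2)$. If $z^2\le g\sqrt L$, the exponent is $O(\sqrt L)$. If $z^2>g\sqrt L$, Theorem 3.2(ii) gives $z=(1+o(1))r$, so $2z^2/g\le(\lambda-v-\delta+o(1))L$. In both cases the conditional error is at least $e^{-(\lambda-\delta+o(1))L}$, contrary to the definition of $\nu$.

Multiply lengths in the block by $L/(2r^2)$. The block now has length $\ell=(\frac12+o(1))\sqrt L$. Let $\Pi(s)$ be its interior sites at time $\nu((v+\delta+s)L)$. By (9), the pieces have length at most $1/s$. So the block holds at least $\ell(\beta-v-\delta)-1$ sites at time $\nu(\beta L)$, and Theorem 3.3 applies with weight $w(v+\delta+\cdot)$ and $\bar s=\beta-v-\delta$.

The labels of the blocks have asymptotic density $2L^{3/2}\varphi(v)\,dv$, and $S_v$ is monotone. Summing over blocks and letting $\delta\downarrow0$ gives (7) and (8). ∎

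The comparison follows by combining these bounds.

**THEOREM 4.4.** *(a) With $\kappa$ as in (1),*

$$\lim_{\varepsilon\downarrow0}\ \inf_A\frac{n_A(\varepsilon)}{\ln^2(1/\varepsilon)}=1,\qquad \min_A\ \limsup_{\varepsilon\downarrow0}\frac{n_A(\varepsilon)}{\ln^2(1/\varepsilon)}=\kappa .$$

*(b) As $n\to\infty$,*

$$\exp\big(-(\sqrt{2/3}+o(1))\sqrt n\big)\le e_n\le\exp\big(-(\sqrt{1/2}-o(1))\sqrt n\big).$$

*Every fixed algorithm has $E\Delta_n>\exp(-0.695\sqrt n)$, and hence $E\Delta_n\ge e_n\exp(0.012\sqrt n)$, for infinitely many $n$.*

*Proof.* The upper bounds follow from Theorems 4.1 and 4.2.

(a) If $E\Delta_N\le e^{-(1+\delta)L}$, then $P(\nu(L)>N)\le P(D_N>e^{-L})\le e^{-\delta L}$. Hence, for every $m$,

$$E\min(\nu(L),m)\le n_A(e^{-(1+\delta)L})+me^{-\delta L}. \tag{10}$$

Take $a=0$, so that $\varphi=2$. With $\beta=1$, (7) gives $\nu(L)\ge((1-\alpha)^2-o(1))L^2$ with probability tending to one. Use (10) with $m=L^3$ and let $\alpha,\delta\downarrow0$. This proves the first lower bound.

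Now fix $A$ with upper limit less than $K$. By (10), $E\min(\nu(\lambda L),L^3)\le K\lambda^2L^2$ for $1\le\lambda\le\beta$ and large $L$. In particular $P(\nu(\beta L)>L^3)\to0$. Take $\alpha=1$ and $w(\lambda)=2\lambda^{-3}$. The function $s^2w(v+s)$ is unimodal, and $S_v=\kappa/v$ by (5). Taking expectations in (8) over $\Omega_L\cap\{\nu(\beta L)\le L^3\}$ gives

$$K(2\ln\beta+1)\ge2\kappa\ln\beta-8.$$

Letting $\beta\to\infty$ yields $K\ge\kappa$.

(b) Take $a=1$ and $n=\lceil K(\lambda+\frac13+\delta)^2L^2\rceil$. If $E\Delta_n\le e^{-\sqrt{n/K}}$, then $P(\nu(\lambda L)>n)\le e^{-(1/3+\delta)L}$. By Theorem 3.2(i),

$$Q_L\big(\nu(\lambda L)>n\big)\to0. \tag{11}$$

For a single $\lambda$ the algorithm may depend on $n$. With $\lambda=\beta=1$ and $\alpha,\delta\downarrow0$, (7) and (11) give $\frac{16}9K\ge\frac83$. Thus $K\ge3/2$, which is the lower bound on $e_n$.

Suppose next that one algorithm has $E\Delta_n\le e^{-\sqrt{n/K}}$ for all large $n$. Apply (11) on a fine finite set of values of $\lambda$, and use the monotonicity of $\nu$. In (8) take the gamma density $w(\lambda)=\frac{128}3\lambda^3e^{-4\lambda}$, for which $s^2w(v+s)$ is log-concave. Its first two moments are $1$ and $5/4$. Letting $\delta,\alpha\downarrow0$ and $\beta\to\infty$, we get

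$$\frac{73}{36}K=K\int_0^\infty(\lambda+\tfrac13)^2w(\lambda)\,d\lambda\ge\int_0^\infty S_v\,\varphi(v)\,dv. \tag{12}$$

The tail $W(v+s)=\int_{v+s}^\infty w$ is a nonnegative combination of $s^{p-1}e^{-4s}$, $1\le p\le4$. By Poisson summation,

$$\sum_{j\in\mathbb Z}(2^js)^pe^{-2^js}\ge\frac1{\ln2}\Big(\Gamma(p)-2\sum_{k\ge1}\Big|\Gamma\Big(p+\frac{2\pi ik}{\ln2}\Big)\Big|\Big)\ge\frac{0.9986\,\Gamma(p)}{\ln2}.$$

Here we used $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$. The term $k=1$ is below $6.7\cdot10^{-4}\,\Gamma(p)$, and the others total less than $10^{-7}\Gamma(p)$. Consequently

$$S_v\ge\frac{0.9986}{\ln2}\int_v^\infty(\lambda-v)w(\lambda)\,d\lambda.$$

Since $\varphi-2$ is nonnegative and vanishes beyond $1$,

$$\int_0^\lambda(\lambda-v)\varphi(v)\,dv\ge\lambda^2+\int_0^1(\lambda-v)(\varphi(v)-2)\,dv=\lambda^2+2\lambda-\tfrac13.$$

The last expression has mean $35/12$ under $w$. So (12) gives

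$$K\ge\frac{0.9986}{\ln2}\cdot\frac{105}{73}>2.072>0.695^{-2}.\qquad∎$$

Running the non-composite algorithm afresh with budgets $1,2,4,\ldots$ gives a composite algorithm with mean error at most $\exp(-(8^{-1/2}-o(1))\sqrt n)$. Thus $\sqrt n$ is the correct order of the exponent in both classes. Compositeness changes the constant in that exponent, whereas in the passive setting of [1] it changes the error by less than five percent.

## Appendix

PROOF OF THEOREM 4.2

A test has $d\le L^{-0.7}$ and creates at most $L^{0.3}$ pieces. In a calm test the new heights are at least $(1-L^{-0.15})\chi$, so each retired piece has confidence at least $c_0$. Its confidence can only grow afterwards. The best site so far is always an endpoint of an active gap, and that gap cannot be tested.

*Cost.* Summing over tests,

$$N\le(1+o(1))\sum c_0d/2+O(L^{1.96}),$$

and $\sum c_0d\le\int_0^{8L}(L-\tau/8)\,d\tau+O(L)=4L^2+O(L)$. This proves the first claim.

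Except with probability $O(L^2e^{-2L^{0.4}})$, the path stays within $L^{0.2}\sqrt g$ of the chord on every gap created. Then all steps are calm, tested gaps do not overlap, and $T$ lies in an active gap. So the error at each step is at most $L^{0.2}\sqrt g$, and $\sqrt g\le R\le(1+o(1))\chi$ on each tested gap. Therefore

$$\sum\frac{c_0d}2\le(1+o(1))\int_0^1\frac{(L+\ln R)^+}{2R^2}\,dt.$$

The part with $R>1$ is $O(L)$. By (4) the rest of the integral has mean at most $L^2$, which proves the second claim.

*A potential.* For a Brownian bridge $Y$ from $x>0$ to $y>0$ in time $g$,

$$E\Big[\exp\Big(\frac18\int\frac{dt}{Y^2}\Big);\ \min Y>0\Big]=\psi(xy/g),\qquad\psi(z)=\sqrt{2\pi z}\,e^{-z}I_0(z). \tag{13}$$

Indeed, by Girsanov's theorem the weight $\sqrt{Y/x}\,\exp(\frac18\int dt/Y^2)$ turns Brownian motion killed at $0$ into the 2-dimensional Bessel process. The transition density of that process is $(y/g)e^{-(x^2+y^2)/2g}I_0(xy/g)$; see [11, Chapter XI]. By the expansions of $I_0$ and $I_1$ [10], $\psi$ is bounded, and for large $z$ it is decreasing and equals $1+1/(8z)+O(z^{-2})$.

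Let $h$ be the least power of $2$ that bounds all active lengths, and put $\rho=L^{0.2}\sqrt h$. A *stage* is a maximal run of steps with the same $h$. Pieces are at most half as long as their parent, so each gap selected in a stage existed at its start.

Write $\widehat M$ for the current minimum. Define a *floor* $f$, reset to $\widehat M-10\rho$ at the start of each stage and after each step that is not calm. Between resets $\widehat M$ falls by at most $\rho$, so

$$9\rho\le\widehat M-f\le10\rho.$$

Since $10/\sqrt2<9$, a calm step never lowers $f$. A step that is not calm, with largest observed deviation $\eta$ from the chord, lowers $f$ by at most $\eta+\rho\le3\eta$. Set

$$Z(b)=\prod_{[t',t'']\ \rm active}\psi\Big(\frac{(X(t')-b)^+(X(t'')-b)^+}{t''-t'}\Big),\qquad V=\int_f^\infty Z(b)\,db.$$

Let $Z'$ be the product without the selected gap. For $b\le\widehat M-\rho$ all arguments are at least $L^{0.4}$, so all factors are at least $1$ and increase with $b$. Hence

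$$V\ge8\rho Z(f)\ge8\rho Z'(b)\ge8\rho\qquad(b\le f). \tag{14}$$

Consider one step, conditionally on the past. By (14), the part of the new $V$ lying below the old floor has mean at most

$$C^{L^{0.3}}\,V\,E\big[\eta/\rho;\ \eta>L^{0.2}\sqrt g\big]\le Ve^{-L^{0.4}}.$$

In a bisection, the part above the old floor has mean at most $V$, by (13) and the Markov property.

In a test, $Z'$ vanishes for $b\ge\widehat M$. For $f\le b<\widehat M$ the omitted factor has argument $(1+o(1))/d$. It is therefore at least $e^{\theta d}$, for a deterministic $\theta=1/8-o(1)$. Thus $\int_f^\infty Z'\le e^{-\theta d}V$. The new product equals $Z'$ if the test is calm, and is at most $C^{L^{0.3}}Z'$ otherwise. The latter case has probability at most $2e^{-2L^{0.4}}$.

Each step therefore multiplies the conditional mean of $e^{\theta\tau}V$ by at most $1+Ce^{-L^{0.4}}$. Initially $V=O(L^{0.2})$, and always $\tau\le8L+1$. Index the steps by $i$ and freeze the process when it stops. By (14) and the maximal inequality for supermartingales,

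$$\sup_iE\big(\sqrt{h_i}\,e^{\tau_i/8}\big)\le e^{o(L)},\qquad P\big(\max_iV_i>e^{4L}\big)\le e^{-3L}. \tag{15}$$

*The step limit is rarely reached.* Call a step *wild* if $\eta>L^{0.46}\sqrt g$. Except with probability $O(e^{-3L})$, the following hold:

1. $V\le e^{4L}$ throughout.
2. $|X(t')-X(t'')|\le C\sqrt{L|t'-t''|}$ whenever $|t'-t''|\ge e^{-2L}$.
3. Fewer than $L^{0.65}$ steps fail to be calm, and fewer than $L^{0.1}$ are wild.

Item 2 follows from a union bound over dyadic intervals. For item 3, if each of at most $L^2$ steps has a property with conditional probability at most $p$, then $m$ of them have it with probability at most $(L^2p)^m$.

Assume 1–3. Call the pieces of tests that are not calm *leftovers*. There are at most $L^{0.95}$ of them.

A gap bisected in a given stage has, at the start of the stage, heights at most $L^{0.35}\sqrt g$ and $C\sqrt{Lg}$. Its factor in $Z(f)$ is then at least $\exp(L^{-0.85}/C)$. Since $\rho\ge e^{-L}$, (14) shows that each stage has $O(L^{1.85})$ bisections.

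Put $\sigma=|x-y|/\sqrt g$, and call a gap *steep* if $\sigma>10L^{0.46}$. A bisection that is not wild gives halves with ratio at most $0.85\max(\sigma,10L^{0.46})$. So every selected steep gap descends, through such bisections of steep gaps, from $[0,1]$, a leftover, or a half produced by a wild step. By item 2 the number $i$ of generations satisfies $0.85^{-i}\le CL^{0.04}$, so $2^i=O(L^{0.2})$. Hence $O(L^{1.2})$ steep gaps are selected.

Every tested gap is a leftover or a half produced in the preceding stage. Leftovers and halves of steep gaps account for $O(L^{1.2})$ tests. Halves tested when the current or preceding stage contains a wild step account for $O(L^{0.1}L^{1.85})$. In every other test $\widehat M$ has fallen by $O(L^{0.46}\sqrt g)$ over the two stages. Then $x,y=O(L^{0.46}\sqrt g)$, and $d\ge L^{-0.92}/C$. As $\tau\le8L+1$, there are $O(L^{1.92})$ such tests. The total number of tests is thus $O(L^{1.95})$.

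After the first step, the active gaps are leftovers or halves from the last two stages, so they number $O(L^{1.85})$. Each bisection raises this number by one, and each test lowers it by at most one. There are consequently $O(L^{1.95})$ steps, and the step limit is not reached.

*Error.* A piece retired by a test contributes at most

$$\sqrt g\,e^{-c_0}\le e^{-L}\max\big(1,\sqrt h\,e^{\tau/8}\big)$$

to the sum in (3), with $h$ and $\tau$ taken at that test. If the algorithm stops before the step limit, each active gap obeys the same bound with the final $h$ and $\tau$. In that case

$$D_N\le3L^2e^{-L}\Big(1+\sum_{i\le L^2}\sqrt{h_i}\,e^{\tau_i/8}\Big),$$

and the right side has mean at most $e^{-L+o(L)}$ by (15). Since $\Delta_N\le|M|$, the remaining event contributes $O(e^{-3L/2})$, by the Cauchy–Schwarz inequality. ∎
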